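# MONOTONICITY OF THE HISTOGRAM ENTROPY ESTIMATOR IN SAMPLE SIZE AND DEPENDENCE

Claude

*Autonomous unpublished manuscript*

Key Words: Autoregression; bias; convex order; differential entropy; histogram; reversible Markov chain.

## ABSTRACT

Simulations with Gaussian autoregressions suggest that the mean of the histogram entropy estimator rises with the sample size and falls with the serial correlation. We ask whether these trends are exact finite sample laws, when the partition and the marginal distribution are fixed and no cell is discarded. First, for every stationary reversible Markov chain with nonnegative spectrum, we show that the moment generating function of the sample mean of a bounded function is nonincreasing in the sample size. Hence the expected histogram entropy is nondecreasing. Without the spectral condition, the same comparison holds between an odd sample size and every larger one. Second, for stationary Gaussian sequences with completely monotone autocorrelations, raising the autocorrelations raises the count in every interval in the convex order. For a first order Gaussian autoregression with nonnegative coefficient, both trends therefore hold strictly, for every bin width and every sample size of at least two. Three counterexamples mark the limits of these results.

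MATHEMATICS SUBJECT CLASSIFICATION: Primary 62G05, 60E15; Secondary 60J05, 62M10.

## 1. INTRODUCTION

Let $X_1,X_2,\ldots$ be a stationary sequence in $\mathbb R^d$ with marginal law $\mu$, density $f$, and differential entropy $\mathbf H(f)=-\int f\log f$. Fix a partition $\{A_j\}$ of $\mathbb R^d$ into Borel sets of common volume $h$, and let $\mu_n$ be the empirical measure of $X_1,\ldots,X_n$. The entropy of the histogram is

$$\mathbf H_{1n}=-\sum_j\mu_n(A_j)\log\frac{\mu_n(A_j)}{h}.\tag{1}$$

It takes values in $[\log h,\log(nh)]$. This is the first estimator of Györfi and van der Meulen (1987), with no cell discarded. Writing $f_h$ for the mean of the histogram, and assuming both entropies below are finite,

$$E\mathbf H_{1n}-\mathbf H(f)=\{\mathbf H(f_h)-\mathbf H(f)\}-E\sum_j\mu_n(A_j)\log\frac{\mu_n(A_j)}{\mu(A_j)}.\tag{2}$$

Only the last term, the Kullback–Leibler risk of the cell frequencies, involves the sample size or the dependence.

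Hall and Morton (1993) studied the bias for independent samples. For dependent samples, Lim (2007) studied consistency under $\phi$-mixing, and Young and Dunson (2019) bounded the bias of a nearest neighbour estimator. Lim also simulated the stationary autoregressive (AR) model

$$X_k=\rho X_{k-1}+\epsilon_k,\qquad \epsilon_k\ \text{independent }N(0,1-\rho^2).\tag{3}$$

In his Table 2, the mean of $\mathbf H_{1n}$ increases with $n$ and decreases with $\rho$, although some differences are far below the simulation error. We ask whether these two orderings hold exactly.

For independent samples the ordering in $n$ is classical (Cover and Thomas, 1991, Chapter 2, Problem 34). It follows because the sample mean decreases in the convex order (Marshall and Proschan, 1965). Sellke and Yin (2025) give further monotone risk curves, also for independent samples. The convex order argument fails for Markov chains (Example 2 below), and we know of no earlier result for them beyond second moments.

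For the ordering in $\rho$, the inequality of Slepian (1962) and its extension by Müller (2001) cover counts in half-lines. Šidák (1968) showed that there is no general two-sided analogue. Karlin and Rinott (1981) and Bølviken (1982) treated intervals centred at the mean, under sign conditions on the inverse covariance matrix. A histogram, however, has at most one centred cell. Hart (1984) studied the effect of autoregressive dependence on the squared error of a density estimator, which involves only pairs of observations.

This paper proves both orderings for model (3) with $0\le\rho<1$. The first comes from an inequality valid for all reversible Markov chains with nonnegative spectrum (Theorems 1 and 2). The second holds for all Gaussian sequences with completely monotone autocorrelations, with intervals as cells (Theorem 3). Theorem 1 also gives a finite horizon version, for reversible processes, of the reduction principle of Karlin (1982).

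Section 2 collects definitions and lemmas. Section 3 states and proves the main results. Section 4 gives counterexamples, and Section 5 discusses extensions and what remains open.

## 2. PRELIMINARIES

**Definition 1.** *Let $\{Y_k\}$ be a stationary Markov chain on a measurable space, with marginal law $\pi$ and transition operator $P$ on $L^2(\pi)$. It is reversible if $P$ is self-adjoint. It is positive if, in addition, $\langle g,Pg\rangle\ge0$ for all $g\in L^2(\pi)$.*

Model (3) is reversible, with the Hermite polynomials as eigenfunctions and eigenvalues $1,\rho,\rho^2,\ldots$. So it is positive when $\rho\ge0$. For a bounded measurable function $V$, define

$$M_n=E\exp\Big\{\frac1n\sum_{k=1}^nV(Y_k)\Big\}.$$

**Definition 2.** *An autocorrelation function $r$ is completely monotone if $r(k)=\int u^{|k|}\,\tau(du)$ for a probability measure $\tau$ on $[0,1)$, where $0^0=1$.*

This class is convex. It contains model (3) with $\rho\ge0$, with or without added white noise. It also contains fractionally integrated noise of order $\delta\in(0,1/2)$, for which $\tau$ is the $\mathrm{Beta}(\delta,1-2\delta)$ law.

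In the next two lemmas the chain is reversible, its state space is finite, and all transition probabilities are strictly positive. Let $R_n$ be the law of $(Y_1,\ldots,Y_n)$. Let $D(\cdot\|\cdot)$ denote relative entropy, and put $D(\alpha)=D(\alpha\|\pi)$. For probability vectors $\alpha,\beta$, define

$$C(\alpha,\beta)=\min_qD(q\|R_2),\qquad L(\alpha,\beta)=C(\alpha,\beta)-\tfrac12D(\alpha)-\tfrac12D(\beta),$$

where $q$ ranges over the couplings of $\alpha$ and $\beta$. Reversibility makes $L$ symmetric, and the data processing inequality gives $L\ge0$. For a string $\mathbf m=(m_1,\ldots,m_n)$ of probability vectors, define

$$J(\mathbf m)=\tfrac12D(m_1)+\sum_{k=1}^{n-1}L(m_k,m_{k+1})+\tfrac12D(m_n),\qquad 
\Phi(\mathbf m)=\frac1n\sum_{k=1}^nm_k(V)-J(\mathbf m).$$

**Lemma 1.** *We have $J(\mathbf m)\ge D(m_k)$ for every $k$, and $\log M_n$ is the maximum of $\Phi$ over strings of length $n$. The maximum is attained at a string of strictly positive vectors with $m_k=m_{n+1-k}$.*

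*Proof.* We claim that $J(\mathbf m)$ is the minimum of $D(Q\|R_n)$ over laws $Q$ with marginals $m_1,\ldots,m_n$. This is clear for $n=1$. For $n\ge2$, let $q_k$ be the law of coordinates $(k,k+1)$ under $Q$, and let $Q^*$ be the Markov law with these pair marginals. Then

$$D(Q\|R_n)=D(Q\|Q^*)+\sum_{k=1}^{n-1}D(q_k\|R_2)-\sum_{k=2}^{n-1}D(m_k).$$

Taking $Q=Q^*$ and minimizing over each $q_k$ proves the claim. Data processing now gives $J(\mathbf m)\ge D(m_k)$.

By the Gibbs variational principle, $\log M_n$ is the maximum of $E_Q\{n^{-1}\sum_kV(Y_k)\}-D(Q\|R_n)$. It is attained at $Q\propto\exp\{n^{-1}\sum_kV(y_k)\}R_n$. This law has full support and is invariant under time reversal. □

The next lemma is the nonnegativity of the Sinkhorn divergence (Feydy et al., 2019). We include a short proof.

**Lemma 2.** *If the chain is positive and $\alpha,\beta$ are strictly positive, then $L(\alpha,\alpha)+L(\beta,\beta)\le2L(\alpha,\beta)$.*

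*Proof.* The minimizer in $C(\alpha,\alpha)$ is unique, hence symmetric. It is strictly positive, because $x\log x$ has slope $-\infty$ at zero. By Lagrange multipliers it equals $e^{u(x)+u(y)}R_2(x,y)$ for some function $u$. Thus $C(\alpha,\alpha)=2\alpha(u)$ and $\langle e^u,Pe^u\rangle=1$. Define $v$ from $\beta$ in the same way.

Since $P$ is positive, the Cauchy–Schwarz inequality gives $\langle e^u,Pe^v\rangle\le1$. So the Gibbs principle gives, for any coupling $q$ of $\alpha$ and $\beta$,

$$D(q\|R_2)\ge\alpha(u)+\beta(v)-\log\langle e^u,Pe^v\rangle\ge\tfrac12C(\alpha,\alpha)+\tfrac12C(\beta,\beta).$$

Subtracting $\frac12D(\alpha)+\frac12D(\beta)$ completes the proof. □

The remaining lemmas concern Gaussian vectors. The first rests on the familiar link between Green functions of random walks and inverse M-matrices.

**Lemma 3.** *Let $r$ be completely monotone and $\Gamma=(r(i-j))_{i,j\le n}$. Then $\Gamma$ is positive definite, and $\Gamma^{-1}$ has nonpositive off-diagonal entries and nonnegative row sums.*

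*Proof.* The matrix $\Gamma$ is a mixture of positive definite AR correlation matrices. By continuity of the inverse, we may assume that $\tau$ has finite support $\{u_j\}\subset(0,1)$. Then

$$\sum_{k\in\mathbb Z}r(k)e^{ik\omega}=F(\cos\omega),\qquad F(x)=\sum_j\frac{c_j}{s_j-x},$$

with $c_j>0$ and $s_j=(u_j+u_j^{-1})/2>1$. We have $F'>0$, and the zeros $z_l$ of $F$ lie one between each two consecutive poles. Partial fractions give, for a constant $a$,

$$\frac1{F(x)}=a-\frac{x}{\sum_jc_j}-\sum_l\frac{1}{F'(z_l)(z_l-x)}.$$

As $z_l>1$, we get $1/F(x)=a_0-\sum_{k\ge1}a_kx^k$ on $[-1,1]$, with $a_k\ge0$. Also $\sum_{k\ge1}a_k<a_0$, because $F(1)>0$.

Let $T$ be the transition matrix of simple random walk on $\mathbb Z$. The operator $(r(i-j))_{i,j\in\mathbb Z}$ is $F(T)$. Its inverse is $a_0(I-W)$, where $W=\sum_{k\ge1}(a_k/a_0)T^k$ is symmetric and nonnegative, with constant row sums less than one. Put $B=\{1,\ldots,n\}$ and $O=\mathbb Z\setminus B$. Block inversion gives

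$$\Gamma^{-1}=a_0(I-\widetilde W),\qquad \widetilde W=W_{BB}+\sum_{k\ge0}W_{BO}W_{OO}^kW_{OB}.$$

The entries of $\widetilde W$ are the probabilities of first return to $B$ for the killed walk $W$. They are nonnegative, with row sums at most one. □

**Lemma 4.** *Let $X\sim N(0,\Gamma)$ and $X'\sim N(0,\Gamma')$, where $\Gamma,\Gamma'$ are positive definite correlation matrices with $\Gamma_{ij}\le\Gamma'_{ij}$. Suppose that for each $t\in[0,1]$ the inverse of $\Gamma_t=(1-t)\Gamma+t\Gamma'$ has nonpositive off-diagonal entries and nonnegative row sums. Let $g(x)=G(|x-c|)$, with $c\in\mathbb R$ and $G$ bounded, nonnegative and nonincreasing. Then for all $b_k\ge0$ and every continuous convex $\psi$ on $[0,\infty)$,*

$$E\psi\Big(\sum_kb_kg(X_k)\Big)\le E\psi\Big(\sum_kb_kg(X'_k)\Big).$$

*Proof.* By symmetry, take $c\ge0$. By bounded approximation, take $\psi$ smooth and $G$ smooth, constant near zero, and with bounded derivatives. Put $\Psi(x)=\psi(\sum_kb_kg(x_k))$. The Gaussian interpolation identity (Plackett, 1954; Slepian, 1962) gives

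$$\frac d{dt}E_t\Psi(X)=\sum_{i<j}(\Gamma'_{ij}-\Gamma_{ij})\,E_t\,\partial_i\partial_j\Psi(X),\tag{4}$$

where $E_t$ refers to $X\sim N(0,\Gamma_t)$. Write $X_k=c-\sigma_kU_k$, with $U_k\ge0$ and $\sigma_k=\pm1$. For $i\ne j$,

$$\partial_i\partial_j\Psi(X)=\sigma_i\sigma_j\cdot b_ib_j\,|G'(U_i)G'(U_j)|\;\psi''\Big(\sum_kb_kG(U_k)\Big).$$

This is $\sigma_i\sigma_j$ times a nonnegative function of $U=(U_k)$. With $\Lambda=\Gamma_t^{-1}$, the conditional law of $\sigma$ given $U$ is proportional to

$$\exp\Big\{\sum_{k<l}(-\Lambda_{kl})U_kU_l\,\sigma_k\sigma_l+c\sum_k(\Lambda\mathbf 1)_kU_k\,\sigma_k\Big\}.$$

All coefficients here are nonnegative. Expand the exponential, and note that any monomial in the signs has a nonnegative sum over $\{\pm1\}^n$. This gives $E_t(\sigma_i\sigma_j\mid U)\ge0$, which is the first inequality of Griffiths (1967). Hence (4) is nonnegative. □

## 3. MONOTONICITY OF HISTOGRAM BASED ENTROPY ESTIMATORS

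We begin with the sample size. The proof rearranges the marginals of a tilted chain. Entropy arguments in this spirit were used to compare numbers of walks in graphs by Kopparty and Rossman (2011), Sağlam (2018), and Blekherman and Raymond (2020). In those inequalities the weights are the same for every walk length, whereas here the weight $e^{V/n}$ changes with the length.

**Theorem 1.** *Let $\{Y_k\}$ be a stationary reversible Markov chain, let $V$ be bounded and measurable, and let $N>n$. If the chain is positive, or if $n$ is odd, then $M_N\le M_n$.*

*Proof.* By iteration it suffices to treat three cases:

* (I) $N$ is even and $n=N-1$;
* (II) $N\ge3$ is odd, $n=N-1$, and the chain is positive;
* (III) $N\ge3$ is odd and $n=N-2$.

We first reduce to the setting of Lemma 1. By uniform approximation, take $V$ to have finitely many values. We have $M_n=\langle1,w(Pw)^{n-1}1\rangle$, where $w$ is multiplication by $e^{V/n}$. Let $\mathcal G$ be a finite $\sigma$-field for which $V$ is measurable, and let $\Pi_{\mathcal G}$ be conditional expectation given $\mathcal G$. The operator

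$$g\mapsto(1-\varepsilon)\Pi_{\mathcal G}P\Pi_{\mathcal G}\,g+\varepsilon\pi(g)$$

defines a reversible chain on the non-null atoms of $\mathcal G$. Its transition probabilities are strictly positive, and it is a positive chain if $P$ is. These contractions converge strongly to $P$ as $\varepsilon\to0$ and $\mathcal G$ increases through the directed set of finite $\sigma$-fields. So the corresponding values of $M_n$ and $M_N$ converge, and the reduction is complete.

Let $\mathbf m$ be a maximizing string of length $N$ as in Lemma 1. Write $J=J(\mathbf m)$, and let $\beta=m_{\lceil N/2\rceil}$ be its middle entry.

*Cases (I) and (II).* Put $\ell=L(\beta,\beta)$. Let $\mathbf m'$ be $\mathbf m$ with the middle entry deleted, and let $\mathbf m''=(\beta,\ldots,\beta)$ have length $n$. Then

$$J(\mathbf m')\le J-\ell,\qquad J(\mathbf m'')=D(\beta)+(n-1)\ell.\tag{5}$$

The second relation is the definition of $J$. In case (I) the first is an equality, since both central entries equal $\beta$. In case (II) the three central entries are $\alpha,\beta,\alpha$ for some $\alpha$, and Lemma 2 gives

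$$J(\mathbf m')=J-2L(\alpha,\beta)+L(\alpha,\alpha)\le J-\ell.$$

Average the two strings with weights $n/N$ and $1/N$. Their terms in $V$ combine to $N^{-1}\sum_km_k(V)$. By (5) and Lemma 1,

$$\frac nNJ(\mathbf m')+\frac1NJ(\mathbf m'')\le\frac{nJ+D(\beta)-\ell}{N}\le J.$$

Therefore

$$\log M_n\ge\frac nN\Phi(\mathbf m')+\frac1N\Phi(\mathbf m'')\ge\Phi(\mathbf m)=\log M_N.$$

*Case (III).* The central entries are again $\alpha,\beta,\alpha$. Put $\ell=L(\alpha,\beta)$. Delete the last two of these entries to obtain $\mathbf m'$, so that $J(\mathbf m')=J-2\ell$. The alternating strings $(\alpha,\beta,\ldots,\alpha)$ and $(\beta,\alpha,\ldots,\beta)$ of odd length $n$ have $J$-values $D(\alpha)+(n-1)\ell$ and $D(\beta)+(n-1)\ell$.

Average these three strings with weights $n/N$, $1/N$ and $1/N$. The terms in $V$ again combine to $N^{-1}\sum_km_k(V)$. The average of the $J$-values is

$$\frac{nJ+D(\alpha)+D(\beta)-2\ell}{N}\le J.$$

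As before, $\log M_n\ge\log M_N$. □

**Theorem 2.** *Fix the partition in (1), and let $N>n$. Assume one of the following:*

* *(i) $X_k$ is a fixed measurable function of $Y_k$, for a positive stationary chain $\{Y_k\}$;*
* *(ii) $X_k$ is such a function for a reversible stationary chain, and $n$ is odd;*
* *(iii) $\{X_k\}$ is a real stationary Gaussian sequence with completely monotone autocorrelation.*

*Then $E\mathbf H_{1n}\le E\mathbf H_{1N}$. The inequality is strict unless $X_1$ and $X_2$ almost surely lie in the same cell.*

*Proof.* As in Theorem 1, it suffices to take $N=n+1$, or $N=n+2$ with $n$ odd. For every cell $A$ and every $s>0$,

$$Ee^{-s\mu_N(A)}\le Ee^{-s\mu_n(A)}.\tag{6}$$

Under (i) or (ii), this is Theorem 1. Under (iii) with $\tau$ finitely supported, $X_k$ is an affine function of independent AR processes with nonnegative coefficients. Together these form a positive chain, so (6) holds. For general $\tau$, approximate it weakly by finitely supported measures. The nondegenerate Gaussian laws of $(X_1,\ldots,X_N)$ then converge in total variation, and (6) passes to the limit.

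For $0\le x\le1$,

$$\eta(x):=-x\log x=\int_0^\infty\big\{1-e^{-sx}-x(1-e^{-s})\big\}\frac{ds}{s^2}.$$

Indeed, both sides are continuous, vanish at $0$ and $1$, and have second derivative $-1/x$. The integrand is nonnegative, and $E\mu_n(A)=\mu(A)$ for all $n$. Tonelli's theorem gives

$$E\mathbf H_{1N}-E\mathbf H_{1n}=\sum_j\int_0^\infty\big\{Ee^{-s\mu_n(A_j)}-Ee^{-s\mu_N(A_j)}\big\}\frac{ds}{s^2}\ge0.\tag{7}$$

If (7) vanishes, then $\mu_n(A_j)$ and $\mu_N(A_j)$ have the same Laplace transform, and hence the same law, for each $j$. Since $n$ and $N$ are coprime, that law is carried by $\{0,1\}$. This forces $X_1$ and $X_2$ into the same cell. □

We now vary the dependence.

**Theorem 3.** *Let $\{X_k\}$ and $\{X'_k\}$ be stationary Gaussian sequences with $N(0,1)$ marginals and completely monotone autocorrelations $r\le r'$. Use primes for quantities computed from $\{X'_k\}$.*

*(a) For every $n$, every bounded interval $A$, and every continuous convex $\psi$,*

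$$E\psi\{\mu_n(A)\}\le E\psi\{\mu'_n(A)\}.$$

*In particular, $E\mathbf H'_{1n}\le E\mathbf H_{1n}$ for every partition into intervals of length $h$.*

*(b) In model (3), for such a partition and $n\ge2$, the mean $E\mathbf H_{1n}$ is strictly decreasing in $\rho\in[0,1)$. Its derivative at $\rho=0$ is strictly negative.*

*Proof.* Each $(1-t)r+tr'$ is completely monotone, so Lemma 3 verifies the hypothesis of Lemma 4. Apply Lemma 4 with $g=\mathrm I_A$ and $b_k=1/n$; the endpoints of $A$ have probability zero. Taking $\psi=-\eta$ and summing over cells completes (a).

For (b), $E\mathbf H_{1n}$ is the integral of a bounded function against a nondegenerate Gaussian density. It is therefore real analytic in $\rho\in(-1,1)$. At $\rho=0$ the score is $\sum_{k<n}X_kX_{k+1}$ and the observations are independent. Hence

$$\frac d{d\rho}E\mathbf H_{1n}\Big|_{\rho=0}=(n-1)\sum_j\big\{E[X_1\mathrm I(X_1\in A_j)]\big\}^2\,
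E\Big\{\eta\Big(\frac{B_j+2}n\Big)-2\eta\Big(\frac{B_j+1}n\Big)+\eta\Big(\frac{B_j}n\Big)\Big\},$$

where $B_j$ is binomial with parameters $n-2$ and $\mu(A_j)$. This is negative, because $\eta$ is strictly concave and some cell lies in $(0,\infty)$. A nonconstant analytic function that is nonincreasing on $[0,1)$ is strictly decreasing there. □

Theorems 2 and 3 establish both trends for model (3) with $0\le\rho<1$. By (2), wherever the bias is negative, its magnitude falls with $n$ and grows with $\rho$. The sign of $\rho$ matters: by (b), a slightly negative coefficient gives a smaller Kullback–Leibler risk than independent sampling.

Theorem 3(a) extends to boxes in $\mathbb R^d$ when the coordinate sequences are independent and each satisfies its hypothesis. Change one coordinate sequence at a time, condition on the others, and absorb their indicators into the weights $b_k$ of Lemma 4.

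Theorem 1 also orders dependence in two ways that need neither normality nor any restriction on the shape of the cells.

**Corollary 1.** *(a) Let $P$ be positive, and run the stationary chain with operator $P_\varepsilon=(1-\varepsilon)I+\varepsilon P$. For each $n$, $M_n$ is nonincreasing in $\varepsilon\in[0,1]$. For observations that are a fixed function of this chain, $E\mathbf H_{1n}$ is nondecreasing in $\varepsilon$.*

*(b) Let $\{Y_t\}_{t\ge0}$ be a jointly measurable, stationary, reversible Markov process whose semigroup is strongly continuous on $L^2(\pi)$. For bounded measurable $V$,*

$$T\longmapsto E\exp\Big\{\frac1T\int_0^TV(Y_t)\,dt\Big\}$$

*is nonincreasing on $(0,\infty)$.*

*Proof.* (a) Each $P_\varepsilon$ is positive and $(P_\varepsilon)_{\varepsilon'}=P_{\varepsilon\varepsilon'}$, so it suffices to compare $P_\varepsilon$ with $P$. The first $n$ states of the $P_\varepsilon$-chain can be generated by repeating the states $Y_1,\ldots,Y_K$ of the $P$-chain $n_1,\ldots,n_K$ times, where $K\le n$ and the $n_j$ are independent of that chain. Given $K$, all compositions $(n_1,\ldots,n_K)$ of $n$ are equally likely, so $E(n_j\mid K)=n/K$. Jensen's inequality and Theorem 1 give

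$$E\exp\Big\{\frac1n\sum_{j\le K}n_jV(Y_j)\Big\}\ge EM_K\ge M_n.$$

The statement on entropy follows as in (7).

(b) The chain $\{Y_{k\delta}\}$ is positive, since its operator is the square of a self-adjoint operator. For $T<T'$, apply Theorem 1 with $n=\lfloor T/\delta\rfloor$ and $N=\lfloor T'/\delta\rfloor$, and let $\delta\to0$. The bounded Riemann sums converge in $L^2$, because $t\mapsto V(Y_t)$ is continuous in $L^2$. □

If $\mathcal L$ is the generator, part (b) says that $\langle1,e^{t(a\mathcal L+V)}1\rangle$ is nonincreasing in the speed $a>0$ at every fixed time $t$. The reduction principle of Karlin (1982) and Altenberg (2012) gives this monotonicity for the growth rate as $t\to\infty$, and does not need reversibility. Holmes and Peres (2026) prove a monotonicity in speed for a different quantity, the expected multiple cover time.

## 4. COUNTEREXAMPLES

**Example 1 (positivity cannot be dropped for even $n$).** In model (3), use the cells $((j-1)h,jh]$ and let $\rho\downarrow-1$. The sample approaches $X_1,-X_1,X_1,\ldots$, which alternates between two cells. So $E\mathbf H_{1n}-\log h$ tends to $\log2$ for even $n$, and to a smaller number for odd $n$. For any even $n$ and odd $N>n$, it follows that $E\mathbf H_{1N}<E\mathbf H_{1n}$ when $\rho$ is close to $-1$.

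**Example 2 (Theorem 1 does not hold in the convex order).** On $\{1,2,3,4\}$, take

$$R_2\propto uu^{\mathsf T}+vv^{\mathsf T}+zz^{\mathsf T},\qquad u=(\varepsilon^2,1,0,0),\quad v=(0,1,1,0),\quad z=(0,0,1,\varepsilon^3).$$

This defines a positive chain with nearest neighbour moves. Initially, and after any history, state 1 has probability $O(\varepsilon^2)$ and state 4 has probability $O(\varepsilon^3)$. Let $V=(1,-2,-2,4)$ and $S_n=\sum_{k\le n}V(Y_k)$.

Three consecutive states cannot include both 1 and 4. So $S_3>0$ requires three visits to 1 or at least two visits to 4, and $ES_3^+=O(\varepsilon^6)$. But the path $1,2,3,4$ has $S_4=1$ and probability of exact order $\varepsilon^5$. Hence $E(S_4/4)^+>E(S_3/3)^+$ for small $\varepsilon$. The argument used for independent samples thus has no analogue for general $V$.

**Example 3 (the convex ordering in Theorem 3 fails for general sets).** Let $X_k\in\mathbb R^d$ have independent coordinates following (3). We find $d$, a Borel set $A$, and $0<\rho_1<\rho_2<1$ such that the event $\{X_1,X_2,X_3\in A\}$ is more probable at $\rho_1$ than at $\rho_2$. Its probability is the mean of the convex function $(3\mu_3(A)-2)^+$.

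Put $x_1=3$, $x_2=4$, $p_{ij}=e^{x_ix_j}$, $\gamma_j=p_{1j}+p_{2j}$, and $B_{ij}=p_{ij}(\gamma_i+\gamma_j)$. Since $\gamma_2/\gamma_1\ge e^3>4e$,

$$\det B=p_{12}^2\{4e\gamma_1\gamma_2-(\gamma_1+\gamma_2)^2\}<0.$$

So there is $v\in\mathbb R^2$ with $x^{\mathsf T}Bx+v^{\mathsf T}Bv<0$. For an integer $q\ge2$, put $y=v/\sqrt q$ and

$$Z(t)=\sum_{j=1}^2\Big\{\sum_{i=1}^2\exp(tx_ix_j+t^qy_iy_j)\Big\}^2.$$

As $q\to\infty$, $Z'(1)\to x^{\mathsf T}Bx+v^{\mathsf T}Bv$. Fix $q$ and $0<t_1<t_2$ with $Z(t_1)>Z(t_2)$.

Consider two independent unit variance AR processes $U_k,W_k$, with coefficients $\rho=\varepsilon t$ and $\rho^q$. Relative to $N(0,1)$, the transition density of (3) is

$$(1-\rho^2)^{-1/2}\exp\Big\{\frac{2\rho ab-\rho^2(a^2+b^2)}{2(1-\rho^2)}\Big\}.$$

So the relative transition density of $(U_k,W_k)$ between the points $\xi_i=(x_i\varepsilon^{-1/2},y_i\varepsilon^{-q/2})$ and $\xi_j$ tends to $\exp(tx_ix_j+t^qy_iy_j)$ as $\varepsilon\to0$. Let $S$ be the union of two discs centred at $\xi_1,\xi_2$, each of Gaussian mass $\kappa$. Letting first $\kappa\to0$ and then $\varepsilon\to0$,

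$$\kappa^{-3}\,\mathbf P\{(U_k,W_k)\in S,\ k=1,2,3\}\to Z(t).$$

Fix $\varepsilon$ and $\kappa$ so that this probability is larger at $\rho_1=\varepsilon t_1$ than at $\rho_2=\varepsilon t_2<1$.

Finally, let $\mathrm{He}_q$ be the orthonormal Hermite polynomial of degree $q$, and set

$$\Theta_d(a)=d^{-1/2}\sum_{i=1}^d\big(a_i,\mathrm{He}_q(a_i)\big),\qquad a\in\mathbb R^d.$$

By the central limit theorem, $(\Theta_d(X_k))_{k\le3}$ converges in law to $(U_k,W_k)_{k\le3}$. The set $A=\Theta_d^{-1}(S)$ has the required property for large $d$.

## 5. DISCUSSION

The results are not confined to entropy. Let $\widehat f_n$ be the histogram, or a kernel estimator with a fixed bounded nonnegative kernel. Since $\sqrt x$ is a positive mixture of the functions $1-e^{-sx}$, the argument for (6) shows that $E\{\widehat f_n(x)^{1/2}\}$ is nondecreasing in $n$ under (i) or (iii) of Theorem 2. So the expected squared Hellinger distance from $\widehat f_n$ to $f$ is nonincreasing. In the setting of Theorem 3, with interval cells or a symmetric unimodal kernel, Lemma 4 with $\psi(y)=|y-f(x)|$ shows that the expected $L_1$ error is nondecreasing in the autocorrelations.

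Our comparisons hold the partition fixed, and they do not cover the split sample estimator also simulated by Lim (2007). Nor does the ordering in $\rho$ extend to the mean squared error at every bin width. If $h=\sqrt{2\pi e}$ in model (3), then $\mathbf H_{1n}\to\log h=\mathbf H(f)$ in $L^2$ as $\rho\uparrow1$, while the error at $\rho=0$ is positive for $n\ge2$.

One question remains open. Example 3 rules out a convex ordering of counts for arbitrary cells, but it does not rule out an ordering of their entropy. We do not know whether $E\mathbf H_{1n}$ is nonincreasing in $\rho\in[0,1)$ for every Borel partition.
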